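# A Short Proof and a Closed Form for Optimal Two-Sided Rating Protocols with Sufficiently Patient Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lu, Xin, Zhang, Liu and Li model the design of a two-sided rating protocol as the maximization of social welfare over eight probabilities, subject to four incentive constraints. Working under a lower bound on the discount factor, they state that six of the probabilities can be set to 1, and they search for the other two by alternate minimization. Under the same bound, we solve the whole problem by a short argument. One weighted sum of two constraints bounds the fraction of badly rated users from below, and the protocol that makes both constraints tight attains the bound. This proves their structure theorem and gives the remaining two probabilities through one quadratic equation. We also show that the bound on the discount factor cannot be replaced by mere feasibility. Finally, when the bound holds and reports are noisy, alternate minimization stops short of the exact optimum.**

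***Index Terms*—service exchange, rating protocol, imperfect monitoring, incentive constraint, closed-form design**

## I. INTRODUCTION

Crowdsourcing platforms let strangers trade labor, knowledge and computing resources. Good service is costly to the user who gives it and valuable to the user who receives it. Without an incentive mechanism, everyone prefers low effort and the gains from exchange are lost.

Where small services are hard to price, ratings can take the place of payments. Kandori [2] showed that labels summarizing past conduct can support cooperation among randomly matched players. Such schemes were later designed for online communities [3], crowdsourcing markets [4] and crowdsourcing contests [5]. Xiao and van der Schaar [6] studied service exchange with binary ratings and noisy reports. The recommended strategy and the server update rule used below appear in their work.

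The closest work is that of Lu, Xin, Zhang, Liu and Li [1], who also update the client's rating. Their main result, developed under an explicit patience condition, has two parts. Theorem 3 of [1] says that it is optimal to set all reward factors and both client punishment factors to 1. Theorem 4 of [1] says that an alternate minimization finds the two server punishment factors.

We know of no other proof of either part, and the arguments in [1] face three difficulties. (*i*) The first part treats welfare as decreasing in the fraction of bad ratings, whereas welfare is symmetric about the fraction 1/2. (*ii*) It also takes for granted that raising rewards preserves the constraints, which can fail. (*iii*) The second part needs eight quadratic inequalities with 24 coefficients and two iterative searches, and these searches can stall.

The contributions of this paper are as follows.

1. Under the patience condition of [1], we prove Theorem 3 of [1] and solve the problem of its Theorem 4 in closed form (Theorem 1). The proof consists of one inequality, its mirror image and its equality case. It uses no iteration and no result of [1].
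2. We show that feasibility alone implies neither the patience condition nor the structure theorem (Proposition 2). In particular, the "only if" part of [1, Theorem 2] is false.
3. We show that, under the patience condition and with a positive error probability, the alternate minimization never returns the exact optimum (Proposition 3). Thus Theorem 4 of [1] cannot be proved as a statement about that algorithm, and the closed form replaces it.

Our starting point is a known idea: a punishment strong enough to deter shirking also falls on honest users, at a rate fixed by the noise. It underlies the efficiency bounds of Abreu, Milgrom and Pearce [7] and of Dellarocas [8]. What we add is the choice of weights that makes this bound exact for the present problem.

Section II describes the model and Section III derives the design problem. Section IV contains the main proof and the two negative results. Section V gives a numerical example and Section VI concludes.

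## II. SYSTEM MODELS

### A. Service Exchange Dilemma Game

We use the model of [1]. A continuum of users is matched at random in each period, and all users discount the future by $\omega\in[0,1)$. A client pays $c\ge0$ to make a request. A server chooses high effort, at cost $s>0$, or low effort, at no cost. The outcome is reversed with probability $\varepsilon\in[0,\frac12)$, and a good outcome is worth $b>0$ to the client. We abbreviate

$$k=1-2\varepsilon,\qquad A=(1-\varepsilon)b-c,\qquad B=kb,\qquad r=\frac{\varepsilon s}{k}. \tag{1}$$

A client therefore expects $A$ from high effort and $A-B$ from low effort.

### B. Two-Sided Rating Protocols

Each user has a rating $\theta\in\{0,1\}$, where 0 is bad and 1 is good. A *compliant* user takes each role with probability $\frac12$. As a server, he exerts high effort unless his rating exceeds his client's.

**Definition 1.** A *protocol* is a choice of $\alpha_\theta,\beta_\theta,\gamma_\theta,\delta_\theta\in[0,1]$ for $\theta=0,1$. The rating of a $\theta$-user is updated as follows.

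- A server gets rating 1 with probability $\alpha_\theta$ after a favorable report, and rating 0 with probability $\beta_\theta$ after an unfavorable one.
- A client gets rating 1 with probability $\gamma_\theta$ if he keeps to his share of requests, and rating 0 with probability $\delta_\theta$ if he exceeds it.

## III. PROBLEM FORMULATION

### A. Stationary Rating Distribution

As in [1, Eq. (8)], a compliant server is reported unfavorably with probability $\varepsilon$. Let $\phi_\theta$ be the probability that a compliant $\theta$-user next has rating 0, so that $2\phi_\theta=(1-\gamma_\theta)+(1-\varepsilon)(1-\alpha_\theta)+\varepsilon\beta_\theta$. With $m_\theta=\alpha_\theta+\beta_\theta-1$, this reads

$$\begin{aligned}2\phi_\theta&=(1-\gamma_\theta)+(1-\alpha_\theta)+\varepsilon m_\theta,\\ 2(1-\phi_\theta)&=\gamma_\theta+(1-\beta_\theta)+(1-\varepsilon)m_\theta.\end{aligned}\tag{2}$$

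Let $x$ and $y=1-x$ be the stationary fractions of bad and good ratings. Then

$$x=x\phi_0+y\phi_1,\qquad\text{that is,}\qquad x=\frac{\phi_1}{1+\phi_1-\phi_0}.\tag{3}$$

We exclude the case $(\phi_0,\phi_1)=(1,0)$, in which $x$ is undefined.

### B. Sustainable Conditions

The one-period utilities of compliant users are

$$v_0=\tfrac12(A-yB-s),\qquad v_1=\tfrac12(A-ys).\tag{4}$$

Their long-term utilities satisfy $V_\theta=v_\theta+\omega[\phi_\theta V_0+(1-\phi_\theta)V_1]$. Put $W=2\omega(V_1-V_0)$. Subtracting the two equations gives

$$NW=\omega g(x),\qquad N=1+\omega(\phi_1-\phi_0)>0,\qquad g(z)=(1-z)B+zs.\tag{5}$$

The design problem of [1] guards against two deviations. A user who *shirks* saves his service cost and is reported unfavorably with probability $1-\varepsilon$. A user who *over-requests* is a client for sure and gets rating 0 with probability $\delta_\theta$.

**Definition 2.** A protocol is *sustainable* if no user gains from any plan that chooses in each period among complying, shirking and over-requesting.

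**Lemma 1.** *A protocol is sustainable if and only if*

$$km_0W\ge2s,\tag{S0}$$

$$km_1W\ge2ys,\tag{S1}$$

$$(\delta_0-\phi_0)W\ge A+s-yB,\tag{F0}$$

$$(\delta_1-\phi_1)W\ge A+ys.\tag{F1}$$

*Proof:* Suppose that a single deviation gains $u$ now and raises the probability of rating 0 by $p$. It is unprofitable exactly when $pW\ge2u$. For shirking, $p=km_\theta/2$, and $2u$ is $s$ at rating 0 and $ys$ at rating 1. For over-requesting, $p=\delta_\theta-\phi_\theta$, and $2u$ is $A+s-yB$ and $A+ys$, respectively. So the four conditions are necessary.

Conversely, suppose that they hold. By backward induction, no plan that deviates only in the first $n$ periods is profitable. Later periods contribute $O(\omega^n)$, so letting $n\to\infty$ covers all plans. This is the usual unimprovability argument [9]. ∎

### C. Optimization Problem with Constraints

**Definition 3.** The *design problem* is to maximize the social welfare

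$$U=xv_0+yv_1=\tfrac12\big[A-s-xy(B-s)\big]\tag{6}$$

over all protocols satisfying (S0), (S1), (F0) and (F1).

***Remark:*** This is the problem in [1, Definition 3]. There the constraints are divided by $m_\theta$ or $\delta_\theta-\phi_\theta$, which are tacitly taken to be positive. We keep them in the undivided form in which they arise. Our results concern this problem, and we make no claim about deviations that it does not test.

## IV. OPTIMAL DESIGN OF TWO-SIDED RATING PROTOCOLS

### A. Existence of a Sustainable Protocol

Put $\bar x=\varepsilon/2$, $\bar y=1-\bar x$ and $\overline W=\omega g(\bar x)$. The *patience condition* is

$$\overline W\ \ge\ \max\Big\{\frac{2s}{k},\ \frac{A+\bar ys}{\bar y},\ \frac{A+s-\bar yB}{\bar y}\Big\}.\tag{7}$$

Since $g(\bar x)=(1-\frac52\varepsilon+\varepsilon^2)b+\frac\varepsilon2s$, this is the lower bound on $\omega$ in [1, Theorem 2]. It is the standing assumption of [1, Section IV-B], where Theorems 3 and 4 of that paper are stated.

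**Proposition 1.** *The protocol with all eight parameters equal to 1 is sustainable if and only if (7) holds.*

*Proof:* For this protocol $m_\theta=1$, $\phi_0=\phi_1=x=\bar x$ and $W=\overline W$. Apply Lemma 1. ∎

### B. Optimal Values of the Rating Update Rule

**Theorem 1.** *Assume (7). Then the design problem has an optimal solution with*

$$\alpha_\theta=\gamma_\theta=\delta_\theta=1,\qquad\theta=0,1.$$

*If $\varepsilon=0$, one may take $\beta_0=\beta_1=1$. If $\varepsilon>0$, the optimal server punishment factors are*

$$\beta_0^*=\frac{2x_*}{\varepsilon(1-x_*+x_*^2)},\qquad\beta_1^*=(1-x_*)\beta_0^*,\tag{8}$$

*where $x_*\in(0,\varepsilon/2]$ is the smaller root of the quadratic*

$$Q(z)=\omega z\,g(z)-r\big[1-z+(1-\omega)z^2\big].\tag{9}$$

*For $\varepsilon>0$, moreover, every sustainable protocol has $x\ge x_*$. It is optimal exactly when $x=x_*$, and this forces $\alpha_\theta=\gamma_\theta=1$ and $\beta_\theta=\beta_\theta^*$.*

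*Proof:* By (7), $\omega>0$ and $g(\bar x)>s$, so $B>s$. Hence $g$ is positive and decreasing on $[0,1]$, and $W>0$. By (6), the task is to minimize $xy$. If $\varepsilon=0$, the protocol of Proposition 1 has $x=0$ and is optimal. From now on let $\varepsilon>0$.

**Step (*i*): A bound for every sustainable protocol.** By (S0) and (S1), $m_\theta\ge0$. So (2) shows that both $\phi_\theta$ and $1-\phi_\theta$ are at least $\varepsilon m_\theta/2$. The same two constraints then give

$$\min\{\phi_0,1-\phi_0\}\,W\ge r,\qquad\min\{\phi_1,1-\phi_1\}\,W\ge yr.\tag{10}$$

In particular $\phi_0<1$, so $y>0$.

Stationarity can be written as $x=\phi_1+x(\phi_0-\phi_1)$, or as $y=1-\phi_0+y(\phi_0-\phi_1)$. Therefore

$$\begin{aligned}xN&=[1-(1-\omega)x]\,\phi_1+(1-\omega)x\,\phi_0,\\ yN&=[1-(1-\omega)y]\,(1-\phi_0)+(1-\omega)y\,(1-\phi_1).\end{aligned}\tag{11}$$

Multiply by $W$ and apply (5) and (10):

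$$\begin{aligned}\omega x\,g(x)&\ge r\big[1-x+(1-\omega)x^2\big],\\ \omega y\,g(x)&\ge r\big[1-y+(1-\omega)y^2\big]+\omega ry.\end{aligned}\tag{12}$$

The first line says that $Q(x)\ge0$. For the protocol of Proposition 1 it gives $Q(\bar x)\ge0>Q(0)$. As $Q$ is a concave quadratic, its smaller root $x_*$ lies in $(0,\bar x]$, and $Q<0$ on $[0,x_*)$. Thus every sustainable protocol has $x\ge x_*$.

We also have $y>x_*$. This is clear if $y\ge\frac12$. Otherwise $g(y)\ge g(x)$, and the second line of (12) gives $Q(y)>0$. Hence $x_*\le x<1-x_*$, and so $xy\ge x_*(1-x_*)$, with equality exactly when $x=x_*$.

**Step (*ii*): Attaining the bound.** Take $\alpha_\theta=\gamma_\theta=\delta_\theta=1$ and $\beta_\theta=\beta_\theta^*$. Writing $x=x_*$ and $y=1-x_*$, we get

$$\phi_0=\frac{x}{x+y^2}\in(0,1),\qquad\phi_1=y\phi_0.$$

These values satisfy (3), so $x_*$ is their stationary fraction. By (5), the first line of (11) becomes

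$$\omega x\,g(x)=\phi_0W\big[1-x+(1-\omega)x^2\big].$$

Since $Q(x)=0$, it follows that $\phi_0W=r$ and $\phi_1W=yr$. These are (S0) and (S1) with equality.

Next, $x\le\bar x$ and $N\le1$, so $W\ge\overline W\ge2s/k$. Hence $0<\beta_1^*<\beta_0^*=2s/(kW)\le1$, and the parameters do define a protocol.

It follows that $\phi_0\le\bar x$. Also $\phi_1\le x$, because $x$ is an average of $\phi_1$ and the larger number $\phi_0$. Using $y\ge\bar y$, $\overline W>s$ and (7), we obtain

$$\begin{aligned}(1-\phi_0)W&\ge\bar y\,\overline W\ge A+s-\bar yB\ge A+s-yB,\\ (1-\phi_1)W-ys&\ge y(\overline W-s)\ge\bar y(\overline W-s)\ge A.\end{aligned}$$

These are (F0) and (F1). The protocol is therefore sustainable, and it is optimal by Step (*i*).

**Step (*iii*): Uniqueness.** If a sustainable protocol has $x=x_*$, the first line of (12) is an equality. Both weights in the first line of (11) are positive, so $\phi_0W=r$ and $\phi_1W=yr$. Then (S0) and (S1) give $2\phi_\theta\le\varepsilon m_\theta$, and (2) forces $\alpha_\theta=\gamma_\theta=1$. Finally, $\phi_1=y\phi_0$ and (3) give (8). ∎

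***Remark:*** Solving (9) gives

$$x_*=\frac{2r}{\omega B+r+\sqrt{(\omega B+r)^2-4r\,[\omega(B-s)+(1-\omega)r]}}.\tag{13}$$

Theorem 4 of [1] concerns the minimization of $x$ over sustainable $(\beta_0,\beta_1)$, with the other six parameters equal to 1. Under (7) and for $\varepsilon>0$, Theorem 1 shows that (8) is the unique solution of that problem.

### C. The Patience Condition Cannot Be Dropped

The proof of Theorem 1 is complete. This subsection and the next explain why the theorem takes the form it does.

**Proposition 2.** *There are parameters for which a sustainable protocol exists, but none has $\alpha_\theta=\gamma_\theta=\delta_\theta=1$ for both $\theta$. For these parameters (7) fails.*

*Proof:* Let $b=1$, $c=s=0.15$, $\varepsilon=0.1$ and $\omega=0.8$, so that $A=0.75$ and $B=k=0.8$. Take $\alpha_0=0.5$, $\gamma_0=0.45$ and all other design parameters equal to 1. Then $\phi_0=0.55$, $\phi_1=0.05$, $x=0.1$, $N=0.6$ and $W=0.98$. The constraints (S0), (S1), (F0) and (F1) read

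$$0.392\ge0.3,\qquad0.784\ge0.27,\qquad0.441\ge0.18,\qquad0.931\ge0.885,$$

so this protocol is sustainable.

If instead $\alpha_\theta=\gamma_\theta=\delta_\theta=1$, then $\phi_0\le0.05$ and $N\ge0.96$. Hence $W\le\omega B/0.96=\frac23<A$, and (F1) fails. By Proposition 1, so does (7). ∎

In this example, smaller rewards make a bad rating last longer, which strengthens the deterrent for well-rated users.

### D. Alternate Minimization Stalls

Algorithm 1 of [1] fixes $\alpha_\theta=\gamma_\theta=\delta_\theta=1$ and makes two runs. One starts from $\beta_0=1$ and updates $\beta_1$ first. The other starts from $\beta_1=1$ and updates $\beta_0$ first. Each run alternates between the two variables until the relative improvement in a round is at most a given residual, and the better result is returned. We take each update to be the exact minimization that it is meant to perform: the variable is replaced by its least sustainable value.

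**Proposition 3.** *Assume (7) and $\varepsilon>0$. Then the output of this algorithm does not depend on the residual, and it is not optimal.*

*Proof:* Here $\phi_\theta=\varepsilon\beta_\theta/2\le\frac14$. Start at a sustainable point and lower $\phi_1$ by $d>0$. Both $x$ and $N$ decrease, so $W$ strictly increases. Thus (S0) becomes strict and (F0) is preserved.

Constraint (F1) is preserved as well. Its left side grows by at least $dW\ge2sd$. Its right side grows by at most $\frac43sd$, because $\partial x/\partial\phi_1\le1/(1-\phi_0)\le\frac43$. Since (S1) fails at $\beta_1=0$, every update of $\beta_1$ ends with equality in (S1).

After division by $y$, constraint (S1) reads

$$\frac{k\omega\beta_1}{1-\omega\phi_0+\omega\phi_1}\Big(B+\frac{s\phi_1}{1-\phi_0}\Big)\ge2s.$$

For $\beta_1>0$, the left side is strictly increasing in each of $\beta_0$ and $\beta_1$. Once it equals $2s$, neither variable can be lowered. So each run stays at the point reached by its first update of $\beta_1$.

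In both runs, that update starts from a sustainable point with $\beta_1=1$, by Proposition 1. At this point (S1) is strict, since $kW\ge2s>2ys$. The update therefore lowers $\beta_1$ and leaves (S0) strict. At the optimum, (S0) is an equality by the proof of Theorem 1. ∎

## V. EVALUATION RESULTS

We illustrate the results with the values $b=1$, $c=0.4$, $s=0.2$ and $\varepsilon=0.05$ used in [1], and with $\omega=0.9$. Condition (7) holds, since $\overline W\approx0.794$ and its right side is about $0.764$. The table gives rounded values.

| Design | $\beta_0$ | $\beta_1$ | $x$ | $U$ |
|---|---|---|---|---|
| All parameters equal to 1 | 1 | 1 | 0.0250000 | 0.1664688 |
| Alternate minimization | 0.5649 | 0.5468 | 0.0136759 | 0.1702789 |
| Closed form (8), (13) | 0.5545 | 0.5469 | 0.0136755 | 0.1702790 |

Here the welfare lost by stalling is only about $10^{-7}$. The practical advantage of the closed form is that it gives the exact optimum with a single square root.

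## VI. CONCLUSION AND FUTURE WORK

Under the patience condition (7), the design problem of [1] reduces to one weighted sum of its two effort constraints. Making both constraints tight gives an optimal protocol with $\alpha_\theta=\gamma_\theta=\delta_\theta=1$ and explicit factors $\beta_0$ and $\beta_1$.

Two directions are left open here. First, Proposition 2 shows that sustainable protocols can exist when (7) fails, and we have not determined the optimum in that range. Second, it would be useful to know whether identities like (11) give exact bounds for other recommended strategies or for more than two rating labels.
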